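# Minimax Scaling Laws in Data and Checkpoint Size for Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning sees the source data only through a checkpoint. We ask how large the checkpoint must be for transfer learning to match training on both datasets, and we answer this question in high-dimensional regression, optimizing over the algorithms of both stages. First, we characterize the minimax risk for general spectra and non-commuting covariances. Up to logarithms, the number of bits needed is the number of parameters of the final model times the number of directions that the source data leave unresolved. One ensemble of perturbed ridge fits, computed without target information, is optimal for all targets at once. Next, for power-law spectra, we obtain scaling laws in source samples, target samples and checkpoint size that are sharp up to constants. They show that the recently found improvement of the scaling exponent by a single ridge checkpoint depends on the alignment of eigenvectors. After an unknown rank-two perturbation of the source covariance, no rotation-equivariant pretraining of one weight vector, followed by any fine-tuning, beats the better of the two datasets alone. The same scaling laws hold for logistic classification.

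## 1 INTRODUCTION

The error of a fine-tuned model follows empirical power laws in the amount of pretraining data, the amount of fine-tuning data and the size of the pretrained model (Hernandez et al., 2021; Zhang et al., 2024). The last resource has a special role in transfer learning. The source data are unavailable downstream, so everything they reveal about the target must pass through the checkpoint.

Recent theory accounts for the first two resources. Wu et al. (2026) determine the minimax risk of linear regression on pooled source and target data. They find a power-law regime in which it decays polynomially faster than with either dataset alone. Shabanzadeh et al. (2026) show that one ridge estimator, tuned without reference to the target, preserves this improved exponent. They prove this for the deterministic equivalent of ridge fine-tuning and for the risk of one-pass SGD, in a model whose two covariances have the same eigenvectors in the same order. Their motivating question is whether one source model can be optimal for many targets. They leave open the required model size and the case of classification.

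In this paper, we treat the checkpoint size as a third resource and remove the alignment assumption. The improved exponent arises because the source data determine most directions well, so the target samples can be spent on the few that remain. With aligned spectra, these few directions are the leading eigenvectors of the target covariance, and the fine-tuner gets them for free. In general only the pretrainer knows them, and we prove that it essentially has to write each of them down. Our contributions are the following.

- **Minimax risk for a given checkpoint size.** We give matching upper and lower bounds for general spectra (Theorem 2). Size is measured either in bits, with no restriction on the algorithms, or in weight vectors of infinite precision.

- **A universal source ensemble.** The upper bounds are attained by one ensemble of ridge fits that depends on the source sample alone (Theorem 1). The guarantee concerns the actual risk, needs only fourth moments, and requires no knowledge of either covariance.

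- **Sharp scaling laws.** For power-law spectra we find the minimax risk up to constants (Theorems 3 and 4). Without alignment, a single weight vector gives no improvement in the exponent, and the pooled rate requires polynomially many (Corollary 1). The laws extend to classification (Theorem 5).

## 2 RELATED WORK

**Empirical works.** Several studies find that downstream tasks benefit from more than one set of pretrained weights. Shwartz-Ziv et al. (2022) transfer a low-rank approximation of the source posterior, and Zhang and Bottou (2023) concatenate the representations from several training runs. We identify a setting in which such information is necessary and determine how much is needed.

**Theoretical works.** Besides the two papers discussed above, Liu et al. (2025) characterize the source-only minimax risk under covariate shift, and Wu et al. (2022) analyze pretraining and fine-tuning by SGD. Zamolodtchikov (2026) obtains improved pooled rates in nonparametric regression. Fukuchi et al. (2026) and Njaradi et al. (2026) study the scale of the pretrained model for particular adaptation methods.

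The closest work on size is by Li et al. (2025). They trade risk against the rank of a quadratic regularizer in continual regression with commuting covariances, and their lower bounds concern that family of algorithms. Lower bounds for all algorithms are known for continual PAC learning (Chen et al., 2022), one-round optimization (Arjevani and Shamir, 2015) and streaming linear prediction (Dagan et al., 2019). The last two also exploit the cost of describing a random matrix, but do not give statistical rates under spectral decay. For a single dataset, Zhu and Lafferty (2018) determine the cost of storing an estimator in $B$ bits, which is the term $B^{-2s}$ in Theorem 4.

Our upper bound combines Gaussian sampling by perturbation (Papandreou and Yuille, 2010; Osband et al., 2018) with the analysis of the randomized range finder (Halko et al., 2011). Our lower bound combines the van Trees method (Gill and Levit, 1995) with a direct-sum argument in the style of Bar-Yossef et al. (2004).

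## 3 PROBLEM SETUP

We work in $\ell^2$, which contains the finite-dimensional case. Let $\Pi_D$ be the projection on the first $D$ coordinates. For $A\succeq0$, let $\mu_1(A)\ge\mu_2(A)\ge\cdots$ be its eigenvalues, and put $\tau_k(A)=\sum_{j>k}\mu_j(A)$ and $\|v\|_A^2=v^\top Av$.

We observe $m$ source samples and $n$ target samples, all independent. The covariates are centered, with covariance $S$ for the source and $T$ for the target. The labels are
$$y=x^\top\beta+\nu,\qquad \nu\sim\mathcal N(0,1)\text{ independent of }x.\tag{1}$$
The risk of a predictor is $\mathcal R(\hat f)=\mathbb E(\hat f(x)-x^\top\beta)^2$, where the expectation covers the training procedure and a fresh target covariate $x$.

**Assumption 1.** For a constant $\kappa\ge3$, we have $\operatorname{Tr}S,\ \operatorname{Tr}T,\ \|\beta\|^2\le\kappa$. Both covariate distributions satisfy $\mathbb E(x^\top u)^4\le\kappa\,(\mathbb E(x^\top u)^2)^2$ for all $u$.

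A *two-stage procedure* consists of a pretrainer, which maps the source sample $(X,\mathbf y)$ to a checkpoint $M$, and a fine-tuner, which maps $M$ and the target sample to $\hat f$. Each may use its own randomness. We consider two kinds of checkpoint.

- A **$B$-bit checkpoint** takes at most $2^B$ values. The pretrainer is arbitrary.

- An **$L$-vector checkpoint** is $M=(v_1,\dots,v_L,Z)$, with real sequences $v_i$ and arbitrary side information $Z$. The pretrainer must be *rotation-equivariant*. That is, for each orthogonal $G$ acting on finitely many coordinates, its output on $(XG^\top,\mathbf y)$ has the law of $GM:=(Gv_1,\dots,Gv_L,Z)$.

The second definition needs some restriction, since one real number can encode a dataset. The case $L=1$ covers ridge regression with a fixed or cross-validated penalty, minimum-norm interpolation, and gradient descent or SGD from an isotropic initialization. The variable $Z$ may contain all labels and the Gram matrix $XX^\top$.

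For a class $\mathcal C$ of instances, $\mathcal R_{\rm bit}(B;\mathcal C)$ and $\mathcal R_{\rm vec}(L;\mathcal C)$ denote the infimum of $\sup_{\mathcal C}\mathcal R(\hat f)$ over the corresponding procedures. Both stages may depend on $m$, $n$ and $\mathcal C$.

## 4 MINIMAX RISK OF TWO-STAGE PROCEDURES

We first describe the pretrainer. Let
$$H=(X^\top X+I)^{-1},\qquad \hat\beta=HX^\top\mathbf y,\qquad g_j=H(X^\top\xi_j+\zeta_j),$$
where all entries of $\xi_j$ and $\zeta_j$ are independent standard Gaussians. Thus $\hat\beta+g_j$ is the ridge fit with perturbed labels and a penalty centered at a random point. Given the source sample, the $g_j$ are independent $\mathcal N(0,H)$ sequences. The *ensemble* $(\hat\beta,g_1,\dots,g_{L-1})$ is an $L$-vector checkpoint.

For an integer $N\ge1$ and $\eta\in(0,1/2)$, the *compressed ensemble* keeps the first $N$ coordinates of $\hat\beta$ and the first $\lfloor3N/j\rfloor$ coordinates of $g_j$, for $j\le3N$. With the rounding specified in Appendix A, it occupies $O(N\log(2N)\log(N/\eta))$ bits.

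The fine-tuner chooses integers $0\le p\le D$ and $0\le k\le D-p$, and sets $\Pi=\Pi_D-\Pi_p$. It computes the least-squares fit $\hat b$ to the target sample over
$$\mathcal A=\Pi\hat\beta+\operatorname{range}(\Pi_p)+\operatorname{span}(\Pi g_1,\dots,\Pi g_{3k}).\tag{2}$$
Its prediction is $x^\top\hat b$, clipped to $[-\sqrt\kappa\|x\|,\sqrt\kappa\|x\|]$. The choice $p=D$ ignores the checkpoint.

In this section, $\lesssim$ hides constants depending only on $\kappa$. The next theorem also allows model shift.

**Theorem 1 (Risk of the source ensemble).** *Let Assumption 1 hold, and let the source labels have parameter $\beta_{\rm sr}$ with $\|\beta_{\rm sr}\|^2\le\kappa$. Then*
$$\mathcal R(\hat f)\lesssim\|(I-\Pi_D)\beta\|_T^2+\|\Pi(\beta-\beta_{\rm sr})\|_T^2+\frac{p+k}{n}+\tau_k\big(T^{1/2}\Pi(mS+I)^{-1}\Pi T^{1/2}\big).\tag{3}$$
*If $D(k+1)\le N$, the compressed ensemble satisfies the same bound with an additional term $\eta$.*

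From now on $\beta_{\rm sr}=\beta$. Define the *relative spectrum*
$$\rho_j=\sup_{D\ge1,\ \eta>0}\ \mu_j\big(T^{1/2}\Pi_D(S+\eta I)^{-1}\Pi_DT^{1/2}\big).$$
For diagonal $T$, these are the eigenvalues of $T^{1/2}S^{-1}T^{1/2}$ whenever that operator is compact. Given positive nonincreasing sequences $(w_D)_{D\ge0}$ and $(\lambda_j)_{j\ge1}$, let $\mathcal C(w,\lambda)$ consist of the instances satisfying Assumption 1 and
$$\|(I-\Pi_D)\beta\|_T^2\le w_D\quad\text{for all }D,\qquad \rho_j\le\lambda_j\quad\text{for all }j.$$
For the lower bounds, the sequences must be compatible with the trace bounds in Assumption 1:
$$w_{D-1}\sum_{j\le D}\max\{1,\lambda_j^{-1}\}\le\kappa\qquad\text{for all }D\ge1.\tag{4}$$
For integers $0\le k\le D$, define
$$\Phi(D,k)=w_D+\frac kn+\frac1m\sum_{k<j\le D}\lambda_j.$$
This is the cost of a model with $D$ parameters that learns $k$ directions from the target and the rest from the source. Set
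$$\phi_{\rm vec}(L)=\inf\{\Phi(D,k):k<L\text{ or }k=D\},$$
$$\phi_{\rm bit}(B)=\inf\{\Phi(D,k):D(k+1)\le B\text{ or }k=D\}.$$

**Theorem 2 (Minimax risk for a given checkpoint size).** *Let $\mathcal C=\mathcal C(w,\lambda)$ satisfy (4). For all $m,n,L,B\ge1$,*
$$\phi_{\rm vec}(2L)\lesssim\mathcal R_{\rm vec}(L;\mathcal C)\lesssim\phi_{\rm vec}(\lceil L/3\rceil),$$
$$\phi_{\rm bit}(2000B)\lesssim\mathcal R_{\rm bit}(B;\mathcal C)\lesssim\phi_{\rm bit}(N)+\eta.$$
*The last inequality holds whenever $B\ge CN\log(2N)\log(N/\eta)$, for an absolute constant $C$. The upper bounds are attained by the ensemble and the compressed ensemble, which do not depend on $w$, $\lambda$, $n$ or the target distribution.*

To interpret the theorem, fix an accuracy $\varepsilon$. Let $D$ be the smallest model size with $w_D\le\varepsilon$, and let $k$ be the smallest integer with $\sum_{k<j\le D}\lambda_j\le m\varepsilon$. If $D\lesssim n\varepsilon$, the target data suffice. Otherwise the accuracy costs about $k/\varepsilon$ target samples, together with $k+1$ pretrained vectors or $D(k+1)$ bits.

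The proofs are in Appendices A and B. The difficulty in the bit lower bound is that the pretrainer knows the unresolved directions and has partial information about the signal along them. We draw about $k/2$ signals from the source posterior and run the fine-tuner on each with the *same* checkpoint. Each signal has a substantial component outside the span of the earlier ones. Recovering that component takes order $D$ further bits of information from the checkpoint.

## 5 SCALING LAWS IN DATA AND CHECKPOINT SIZE

### 5.1 Power-law model

Fix $a>1$, $\delta>1$, $b=a+\delta$ and $2s>b$. Let $\mathcal P$ consist of the instances satisfying Assumption 1 in which $T$ is diagonal, $S$ commutes with $T$, and
$$T_{jj}\asymp j^{-b},\qquad \mu_j(S)\asymp j^{-a},\qquad \rho_j\asymp j^{-\delta},\qquad \sum_jj^{2s-b}\beta_j^2\le1.\tag{5}$$
The constant $\kappa$ and the constants in (5) are fixed and sufficiently large in terms of $a,b$. Constants below may depend on them and on $a,b,s$.

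The *aligned* subclass $\mathcal P_{\rm al}$ also requires $S$ to be diagonal with $S_{jj}\asymp j^{-a}$. It has the covariances and the signal ellipsoid of Shabanzadeh et al. (2026). The class $\mathcal P$ keeps that ellipsoid, commutativity and all three power laws. It only leaves the eigenvectors of $S$ unspecified.

### 5.2 Minimax rates without a size constraint

Put $\gamma_c=1-\delta/(1+2s)$. Throughout this section we assume $n^{\gamma_c}\le m\le n$, and we define
$$K=(n/m)^{1/\delta},\qquad \varepsilon_{\rm tr}=n^{-2s/(1+2s)},\qquad \varepsilon_{\rm pool}=\frac Kn=\frac{K^{1-\delta}}m.$$
In the aligned model, the target-only, source-only and pooled minimax rates are $\varepsilon_{\rm tr}$, $1/m$ and $\varepsilon_{\rm pool}$ (Wu et al., 2026, Theorem 3). For $m\asymp n^\gamma$, pooling improves on both single-dataset exponents exactly when $\delta>1$ and $\gamma_c<\gamma<1$. Appendix C shows that the pooled rate over the larger class $\mathcal P$ is still $\varepsilon_{\rm pool}$.

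### 5.3 Scaling laws for regression

**Theorem 3 (Scaling law in the number of vectors).** *For every $L\ge1$,*
$$\mathcal R_{\rm vec}(L;\mathcal P)\asymp\varepsilon_{\rm pool}+\min\Big\{\varepsilon_{\rm tr},\ \frac{1}{mL^{\delta-1}}\Big\},\qquad \mathcal R_{\rm vec}(L;\mathcal P_{\rm al})\asymp\varepsilon_{\rm pool}.$$

In particular, $\mathcal R_{\rm vec}(1;\mathcal P)\asymp\min\{\varepsilon_{\rm tr},1/m\}$. One pretrained weight vector is no better than using one of the two datasets. The instances proving this have a fixed, known $T$, and their $S$ differs from an aligned covariance by a matrix of rank two.

**Theorem 4 (Scaling law in the number of bits).** *For every $B\ge1$,*
$$\mathcal R_{\rm bit}(B;\mathcal P)\asymp\varepsilon_{\rm pool}+\min\Big\{\varepsilon_{\rm tr},\ B^{-2s}+\big(mB^{\delta-1}\big)^{-\frac{2s}{2s+\delta-1}}\Big\},$$
$$\mathcal R_{\rm bit}(B;\mathcal P_{\rm al})\asymp\varepsilon_{\rm pool}+\min\{\varepsilon_{\rm tr},\ B^{-2s}\}.$$

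The term $B^{-2s}$ is the cost of storing the final model. The additional term for $\mathcal P$ is multiplicative in pretraining data and checkpoint size. The code that attains Theorem 4 uses $n$ and the exponents. The compressed ensemble attains the law for $\mathcal P$ up to logarithmic factors.

Solving for the size at which the risk reaches $\varepsilon_{\rm pool}$ gives the following.

**Corollary 1 (Size needed for the improved exponent).** *Let $m\asymp n^\gamma$ with $\gamma_c<\gamma<1$. The minimax risk over $\mathcal P$ is $O(\varepsilon_{\rm pool})$ if and only if*
$$L\gtrsim n^{(1-\gamma)/\delta},\qquad\text{respectively}\qquad B\gtrsim n^{(1-\gamma)/\delta}\,\varepsilon_{\rm pool}^{-1/(2s)}.$$
*Over $\mathcal P_{\rm al}$, the conditions are $L\ge1$ and $B\gtrsim\varepsilon_{\rm pool}^{-1/(2s)}$.*

### 5.4 Scaling laws for classification

Restrict $\mathcal P$ and $\mathcal P_{\rm al}$ to Gaussian covariates and signals with $\|\beta\|_T\ge1/2$. In both datasets, replace (1) by labels $y\in\{-1,1\}$ with
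$$\mathbb P(y=1\mid x)=(1+e^{-x^\top\beta})^{-1}.\tag{6}$$
The risk of a classifier is now its excess misclassification probability on the target.

**Theorem 5 (Scaling laws for classification).** *Theorems 3 and 4 and Corollary 1 hold in this setting with the same rates.*

Theorems 3 and 4 are proved in Appendix C, and Theorem 5 in Appendix D.

## 6 CONCLUSIONS

Pretraining without target information can match pooled training, provided the checkpoint also records the directions that the source data leave unresolved. A ridge ensemble records them with the optimal number of vectors up to constants, and with the optimal number of bits up to logarithms. For power-law spectra this gives sharp scaling laws in all three resources, for regression and for classification.

**Future directions.** Our fine-tuner chooses $(p,D,k)$ from the parameters of the class, and we have not analyzed a data-driven choice. We have also not optimized the logarithmic factors in Theorem 2. It would be interesting to find the corresponding laws when pretraining learns the features themselves.

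# Appendix

## A PROOF OF THEOREM 1

We bound the source error, bound the cost of least squares on a fixed affine space, and then show that the space (2) passes close to $\beta$. Resolvent comparisons like the second part of Lemma 1 also appear in Pathak et al. (2024).

**Lemma 1 (Source error).** *Let $e=\hat\beta-\beta_{\rm sr}$. Then $\mathbb E[ee^\top\mid X]\preceq\kappa H$ and $\mathbb EH\preceq(1+\kappa^2)(mS+I)^{-1}$.*

*Proof.* We have $e=-H\beta_{\rm sr}+HX^\top\boldsymbol\nu$, where $\boldsymbol\nu$ is the noise vector. Hence $\mathbb E[ee^\top\mid X]\preceq\kappa H^2+HX^\top XH\preceq\kappa H$.

For the second claim, use the identity
$$v^\top Hv=\min_{z\in\mathbb R^m}\big\{\|z\|^2+\|v-X^\top z\|^2\big\}.$$
Take $z=Xu$ with $u=(mS+I)^{-1}v$, so that $v-X^\top z=u-(X^\top X-mS)u$. This gives
$$\mathbb E\,v^\top Hv\le m\|u\|_S^2+\|u\|^2+m\,\mathbb E[\|x\|^2(x^\top u)^2].$$
By Cauchy–Schwarz in each coordinate, the last expectation is at most $\kappa\operatorname{Tr}(S)\|u\|_S^2\le\kappa^2\|u\|_S^2$. Finally, $m\|u\|_S^2+\|u\|^2=v^\top(mS+I)^{-1}v$. ∎

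We use the following result (Oliveira, 2016, Theorem 3.1). Let $z_1,\dots,z_n\in\mathbb R^q$ be i.i.d. with $\mathbb Ezz^\top=I$ and $\mathbb E(z^\top u)^4\le\kappa\|u\|^4$. With probability at least $1-\eta$,
$$\frac1n\sum_iz_iz_i^\top\succeq\Big(1-7\sqrt{\kappa\,\frac{q+2\ln(2/\eta)}{n}}\Big)I.\tag{7}$$

**Lemma 2 (Restricted least squares).** *Let $\mathcal A$ be a fixed affine space of dimension at most $q$, and let $\Delta=\inf_{v\in\mathcal A}\|v-\beta\|_T^2$. The clipped least-squares predictor over $\mathcal A$ has risk at most $4\kappa^2$ on every target sample, and $\mathcal R(\hat f)\lesssim\Delta+q/n$.*

*Proof.* Since $|x^\top\beta|\le\sqrt\kappa\|x\|$, clipping cannot increase the error, and the squared error is at most $4\kappa\|x\|^2$. This proves the first claim. It also proves the second if $q=0$ or $n<392\kappa q$.

Otherwise, let $b^*\in\mathcal A$ attain $\Delta$. Let $z$ list the inner products of $x$ with a $T$-orthonormal basis of the directions of $\mathcal A$, discarding directions of zero $T$-norm. The residual $r=y-x^\top b^*$ satisfies $\mathbb E[zr]=0$ and $\mathbb E[\|z\|^2r^2]\le q(1+\kappa\Delta)$.

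By (7), the empirical covariance of $z$ dominates $I/2$ outside an event of probability $2e^{-n/(784\kappa)}\lesssim1/n$. When it does,
$$\|\hat b-\beta\|_T^2=\Delta+\|\hat b-b^*\|_T^2\le\Delta+4\Big\|\frac1n\sum_iz_ir_i\Big\|^2.$$
The last term has expectation at most $4q(1+\kappa\Delta)/n$. On the exceptional event we use the first claim. ∎

**Proof of Theorem 1.** For $p=D$, Lemma 2 gives the claim directly. Assume $p<D$.

*Step 1: approximating the source error.* Condition on $X$. The matrix $H_\Pi=\Pi H\Pi$ is positive definite on the range of $\Pi$. On this range, write
$$\Pi e=H_\Pi^{1/2}\omega,\qquad (\Pi g_1,\dots,\Pi g_{3k})=H_\Pi^{1/2}\Omega.$$
Then $\mathbb E\omega\omega^\top\preceq\kappa I$ by Lemma 1, and $\Omega$ is a standard Gaussian matrix independent of $\omega$.

Work in the basis of right singular vectors of $F=T^{1/2}H_\Pi^{1/2}$, ordered by decreasing singular value. Let $\omega_1,\Omega_1$ be the first $k$ rows of $\omega,\Omega$. Define $c=\Omega_1^+\omega_1$ using the pseudoinverse, with $c$ empty if $k=0$. For $k\ge1$, the inverse Wishart mean gives
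$$\mathbb E\|c\|^2\le\kappa\,\mathbb E\operatorname{Tr}(\Omega_1\Omega_1^\top)^{-1}=\frac{\kappa k}{2k-1}\le\kappa.$$
The first $k$ coordinates of $\omega-\Omega c$ vanish. The remaining rows of $\Omega$ are centered and independent of $(\omega,c)$. Therefore
$$\mathbb E\|F(\omega-\Omega c)\|^2\le(\kappa+\mathbb E\|c\|^2)\,\tau_k(FF^\top)\le2\kappa\,\tau_k(T^{1/2}\Pi H\Pi T^{1/2}).\tag{8}$$
The quantity $\tau_k(A)$ is the minimum of $\operatorname{Tr}((I-P)A)$ over orthogonal projections $P$ of rank $k$. It is thus concave and monotone in $A$. By Jensen's inequality and Lemma 1, the average of (8) over $X$ is at most a constant times the last term of (3).

*Step 2: fine-tuning.* The point $v=\Pi_p\beta+\Pi\hat\beta-\sum_jc_j\Pi g_j$ belongs to $\mathcal A$, and
$$v-\beta=-(I-\Pi_D)\beta+\Pi(\beta_{\rm sr}-\beta)+H_\Pi^{1/2}(\omega-\Omega c).$$
The space $\mathcal A$ is independent of the target sample. Lemma 2 with $q=p+3k$ now gives (3).

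*Step 3: compression.* The compressed ensemble has $N'\le N+3N(1+\ln3N)$ entries. If $D(k+1)\le N$, they include all entries used in (2). Put $U=\lceil\sqrt{N'/\eta}\rceil$. Clip each entry to $[-U,U]$ and round it to a multiple of $1/U$. This takes $O(\log(N/\eta))$ bits per entry.

Each entry has second moment at most $\kappa+1$. The probability that some entry is clipped is therefore at most $(\kappa+1)\eta$, and this event contributes $O(\eta)$ to the risk by Lemma 2. Otherwise the squared rounding errors sum to at most $\eta$. With the same coefficients $c$, the point $v$ then moves by at most $\kappa\eta(1+\|c\|^2)$ in squared $T$-norm. This has expectation $O(\eta)$. ∎

## B PROOF OF THEOREM 2

### B.1 Lower bounds for a rotated block

Fix a set $J$ of $D$ coordinates, numbers $t,\varepsilon_0>0$, and $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_D)$ with $\ell_1\ge\dots\ge\ell_D>0$. The *block family* is indexed by an orthogonal $D\times D$ matrix $O$ and a vector $\theta\in\mathbb R^D$ with $\|\theta\|^2\le\varepsilon_0$. Its covariates are Gaussian, the coordinates in $J$ are independent of the others, and
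$$T_J=tI,\qquad S_J=tO\Lambda^{-1}O^\top,\qquad \beta_J=\theta/\sqrt t.$$
Outside $J$, the covariances and the signal are fixed. Both stages may know everything except $(O,\theta)$.

We allow labels from either (1) or (6). In both models, the law of a label has Fisher information at most $1$ with respect to $x^\top\beta$. Changing $x^\top\beta$ by $\Delta$ changes this law by at most $\Delta^2/2$ in Kullback–Leibler divergence.

In regression, a predictor $\hat f$ yields the estimator $\hat\theta=\mathbb E_x[\hat f(x)x_J]/\sqrt t$. Bessel's inequality gives $\mathbb E\|\hat\theta-\theta\|^2\le\mathcal R(\hat f)$, so it suffices to study the estimation of $\theta$. Define
$$A_0=\min\Big\{\varepsilon_0,\frac D{4n}\Big\},\qquad A_k=\min\Big\{A_0,\ \frac1m\sum_{j\le D}\min\{\ell_j,\ell_k\}\Big\}\quad(1\le k\le D).$$

**Proposition 1.** *The supremum of $\mathbb E\|\hat\theta-\theta\|^2$ over the block family is at least:*

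*(a) $\frac1{12}\min\{\varepsilon_0,\sum_j\min\{1/n,\ell_j/m\}\}$, for any estimator using both samples;*

*(b) $A_0/4$, for any $B$-bit procedure with $D\ge12B$;*

*(c) $A_k/200$, for any $B$-bit procedure with $kD\ge1000B$;*

*(d) $A_k/88$, for any $L$-vector procedure with $k\ge2L$.*

The proof uses two lemmas. The first says that the target sample cannot find a random direction without help from the checkpoint. Information is measured in nats.

**Lemma 3 (Estimating a random direction).** *Let $\theta=\theta_0+ru$, where $\theta_0$ and $r$ are measurable with respect to a $\sigma$-field $\mathcal F$, and $r^2\le A\le D/(4n)$. Given $\mathcal F$, let $u$ be uniform on the unit sphere of a subspace of dimension $D'\ge D/2$. Let the target sample $Y$ be conditionally independent of $(\mathcal F,M)$ given $\theta$. Then every estimator based on $(\mathcal F,M,Y)$ satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac12\mathbb Er^2-\frac{4A}D\,I(u;M\mid\mathcal F).$$

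*Proof.* Condition on $\mathcal F$. The uniform law on the sphere satisfies $\mathbb Ee^{v^\top u}\le e^{\|v\|^2/(2D')}$ for every $v$. Let $\bar u=\mathbb E[u\mid M,Y]$. The Donsker–Varadhan inequality with $v=D'\bar u$ shows that the posterior of $u$ has divergence at least $D'\|\bar u\|^2/2$ from its prior. Averaging gives $\mathbb E\|\bar u\|^2\le4I(u;M,Y)/D$.

Comparing the law of $Y$ with its law under $\theta_0$ gives $I(u;Y\mid M)\le nr^2/2\le D/8$. The smallest mean squared error is therefore
$$r^2(1-\mathbb E\|\bar u\|^2)\ge\frac{r^2}2-\frac{4A}D\,I(u;M).$$
Now average over $\mathcal F$. ∎

We next specify a prior. Let $h$ have independent coordinates with densities $\sigma_j^{-1}\cos^2(\pi h_j/(2\sigma_j))$ on $[-\sigma_j,\sigma_j]$. The $j$-th density has Fisher information $\pi^2/\sigma_j^2$. Take $O$ Haar distributed and independent of $h$, and set $\theta=Oh$.

A source covariate can be written as $x_J=\sqrt t\,O\Lambda^{-1/2}z$ with $z\sim\mathcal N(0,I)$. Then $x_J^\top\beta_J=z^\top\Lambda^{-1/2}h$. Let $W$ consist of the $m$ vectors $z$, the source coordinates outside $J$, and the source labels. The pair $(W,h)$ is independent of $O$, and the source sample is a function of $(W,O)$.

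Let $\chi=\nabla_h\log p(h\mid W)$ be the posterior score. The posterior density vanishes on the boundary of its box. Integration by parts and additivity of Fisher information give
$$\mathbb E[\chi\mid W]=0,\qquad \mathbb E[h\chi^\top\mid W]=-I,\qquad \mathbb E\chi_j^2\le\frac{\pi^2}{\sigma_j^2}+\frac m{\ell_j}.\tag{9}$$

The second lemma says that the source posterior does not concentrate near any subspace of dimension $k/2$.

**Lemma 4 (Spread of the posterior).** *Choose $\sigma_j^2$ proportional to $\min\{\ell_j,\ell_k\}$, with $\sum_j\sigma_j^2=A_k$. Let $P$ be a random orthogonal projection of rank at most $k/2$ that is conditionally independent of $h$ given $W$. Then $\mathbb E\|(I-P)h\|^2\ge A_k/44$.*

*Proof.* Put $\Gamma=\operatorname{diag}(\sigma_j^2)$ and $Q=I-P$. The $k$ largest entries of $\Gamma$ are equal, so $\Gamma\preceq(A_k/k)I$ and $\operatorname{Tr}(\Gamma Q)\ge A_k/2$. Also $\sigma_j^2\le\ell_j/m$, so (9) gives $\mathbb E\|\Gamma\chi\|^2\le(\pi^2+1)A_k\le11A_k$. By conditional independence, (9) and Cauchy–Schwarz,
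$$\frac{A_k}2\le\mathbb E\operatorname{Tr}(\Gamma Q)=-\mathbb E[\chi^\top\Gamma Qh]\le\big(11A_k\,\mathbb E\|Qh\|^2\big)^{1/2}.\qquad∎$$

**Proof of Proposition 1.** In each part we bound a Bayes risk under a prior supported on the family.

(a) Fix $O=I$. Choose $\sigma_j^2\le\min\{1/n,\ell_j/m\}$ with sum equal to the minimum in the statement. Include the target sample in $W$, which adds $n$ to the last bound in (9). Then $\mathbb E[(\hat\theta_j-h_j)\chi_j]=1$. Cauchy–Schwarz gives $\mathbb E(\hat\theta_j-h_j)^2\ge\sigma_j^2/(\pi^2+2)\ge\sigma_j^2/12$. Sum over $j$.

(b) Fix $O$ and draw $\theta$ uniformly from the sphere of radius $\sqrt{A_0}$. Apply Lemma 3 with trivial $\mathcal F$ and $I(u;M)\le B\ln2$.

(c) Use the prior of Lemma 4, and put $q=\lfloor k/2\rfloor+1\le D$. Draw $W$, $O$ and then the checkpoint $M$. Given $W$, draw $h^1,\dots,h^q$ independently from the posterior of $h$, and independently of $(O,M)$. For each $i$, draw a target sample $Y^i$ with parameter $\theta^i=Oh^i$. Each triple $(\theta^i,M,Y^i)$ has the law of the original experiment. The fine-tuner therefore has the same Bayes risk $R$ on all $q$ triples.

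The vectors $h^i$ are almost surely linearly independent. Let $u_1,\dots,u_q$ be their Gram–Schmidt orthonormalization, and let $r_i$ be the distance from $h^i$ to the span of $h^1,\dots,h^{i-1}$. Then $r_i^2\le A_k$, and Lemma 4 gives $\mathbb Er_i^2\ge A_k/44$. Define
$$\mathcal F_i=\sigma(W,h^1,\dots,h^q,Ou_1,\dots,Ou_{i-1}).$$
The vector $\theta^i-r_iOu_i$ is $\mathcal F_i$-measurable. The matrix $O$ is Haar and independent of $\mathcal F_1$. Given $\mathcal F_i$, the vector $Ou_i$ is thus uniform on the unit sphere of a subspace of dimension $D-i+1\ge D/2$. Lemma 3 yields
$$R\ge\frac{A_k}{88}-\frac{4A_k}D\,I(Ou_i;M\mid\mathcal F_i).$$
By the chain rule, these $q$ information terms sum to $I(Ou_1,\dots,Ou_q;M\mid\mathcal F_1)\le B\ln2$. Averaging over $i$ and using $q\ge k/2$, we obtain
$$R\ge A_k\Big(\frac1{88}-\frac{8B\ln2}{kD}\Big)\ge\frac{A_k}{200}.$$

(d) Use the same prior. Let $V\subseteq\mathbb R^J$ be spanned by the restrictions of $v_1,\dots,v_L$ to $J$, and let $P_V$ be the projection on $V$. Put $r=\|(I-P_V)\theta\|$. The projection $O^\top P_VO$ satisfies the hypotheses of Lemma 4, so $\mathbb Er^2\ge A_k/44$.

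Replacing $O$ by $GO$ rotates $\theta$ and the source covariates by $G$, and preserves the labels. By equivariance, $(G\theta,GM)$ has the law of $(\theta,M)$ for every fixed orthogonal $G$ on $\mathbb R^J$. We may therefore write $(\theta,M)=(G_0\theta',G_0M')$, where $(\theta',M')$ is a copy of $(\theta,M)$ and $G_0$ is an independent Haar matrix.

Given $(\theta',M',G_0)$, let $G'$ be Haar on the subgroup fixing the vectors of $M'$. Then $G=G_0G'G_0^\top$ is conditionally Haar on the subgroup fixing $V$ pointwise. Moreover,
$$(G\theta,M)=(G_0G'\theta',\,G_0G'M')$$
has the law of $(\theta,M)$, because $G_0G'$ is Haar and independent of $(\theta',M')$.

It follows that, given $\mathcal F=\sigma(M,P_V\theta,r)$, the vector $(I-P_V)\theta$ is uniform on the sphere of radius $r$ in $V^\perp$. This space has dimension at least $D-L\ge D/2$. Lemma 3 applies with a zero information term and gives $A_k/88$. ∎

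### B.2 Completing the proof

**Upper bounds.** For $k=D$, Theorem 1 with $p=D$ and no ensemble gives risk $\lesssim\Phi(D,D)$. For $k<D$, take $p=0$. The matrix in (3) has rank at most $D$, and its $j$-th eigenvalue is at most $\lambda_j/m$. The risk is thus $\lesssim\Phi(D,k)$. This uses $3k+1$ vectors, which is at most $L$ when $k<\lceil L/3\rceil$. The bound for bits follows from the last claim of Theorem 1.

**Lower bounds.** Let $\phi$ be $\phi_{\rm vec}(2L)$ or $\phi_{\rm bit}(2000B)$, and put $\varepsilon=\phi/3>0$. Let $D$ be the smallest integer with $w_D\le\varepsilon$, which exists by (4). Since $w_0=\Phi(0,0)\ge\phi$, we have $D\ge1$ and $w_{D-1}>\varepsilon$. Since $\Phi(D,D)\ge\phi$, we have $D/n\ge2\varepsilon$.

Take the block family with $J=\{1,\dots,D\}$, $t=\varepsilon_0=\varepsilon$ and $\ell_j=\lambda_j$. Set the covariances and the signal to zero outside $J$. By (4) and $w_{D-1}>\varepsilon$, this family lies in $\mathcal C(w,\lambda)$. It has $A_0\ge\varepsilon/2$.

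Write $E(i)=m^{-1}\sum_{i<j\le D}\lambda_j$, and let $k\ge0$ be the smallest integer with $E(k)\le\varepsilon$. Suppose first that $(D,k)$ is allowed in the infimum defining $\phi$. Then $k/n\ge\varepsilon$, so
$$\sum_{j\le D}\min\{1/n,\lambda_j/m\}=\min_{0\le i\le D}\{i/n+E(i)\}\ge\varepsilon.$$
Proposition 1(a) gives risk $\gtrsim\varepsilon$.

Suppose next that $(D,k)$ is not allowed. If $k\ge1$, then $A_k\ge\min\{A_0,E(k-1)\}\ge\varepsilon/2$. For vectors we have $k\ge2L$, and part (d) applies. For bits we have $D(k+1)>2000B$, so part (b) applies if $k=0$ and part (c) applies if $k\ge1$. Each case gives risk $\gtrsim\varepsilon$. ∎

## C PROOFS OF THEOREMS 3 AND 4

Let $D_0=n^{1/(1+2s)}$. The assumption on $m$ gives $1\le K\le D_0$, and hence
$$1/n\le\varepsilon_{\rm pool}\le\varepsilon_{\rm tr}=D_0/n=D_0^{-2s}.$$
For $\varepsilon\in[\varepsilon_{\rm pool},\varepsilon_{\rm tr}]$, put
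$$D_\varepsilon=\varepsilon^{-1/(2s)}\ge D_0,\qquad k_\varepsilon=\max\{1,(m\varepsilon)^{-1/(\delta-1)}\}\le K.$$
Define $\psi(B)=\max\{B^{-2s},(mB^{\delta-1})^{-2s/(2s+\delta-1)}\}$. Rearranging shows that
$$D_\varepsilon k_\varepsilon\le B\iff\varepsilon\ge\psi(B),\tag{10}$$
and the same equivalence holds with both inequalities reversed.

### C.1 Upper bounds

On $\mathcal P$ we have $\|(I-\Pi_D)\beta\|_T^2\lesssim D^{-2s}$. Theorem 1 with $p=D=\lceil D_0\rceil$ gives risk $\lesssim\varepsilon_{\rm tr}$ without a checkpoint.

**Vectors.** Take $p=0$, $k=\min\{\lfloor(L-1)/3\rfloor,\lceil K\rceil\}$ and $D$ sufficiently large. Then (3) gives risk
$$\lesssim\frac kn+\frac{(k+1)^{1-\delta}}m\lesssim\varepsilon_{\rm pool}+\frac{L^{1-\delta}}m.$$
On $\mathcal P_{\rm al}$, take $p=\lceil K\rceil$ and $k=0$ instead. The risk is $\lesssim K/n+m^{-1}\sum_{j>K}j^{-\delta}\lesssim\varepsilon_{\rm pool}$.

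**Bits.** Fix $\varepsilon\in[\varepsilon_{\rm pool},\varepsilon_{\rm tr}]$, and let $D=\lceil D_\varepsilon\rceil$ and $k=\lceil k_\varepsilon\rceil\le D$. We construct a checkpoint of $O(Dk)$ bits with risk $\lesssim\varepsilon$.

Let $T_0=\operatorname{diag}(j^{-b})$, and work with the vectors $\theta=T_0^{1/2}\Pi_D\beta$ and $\hat\theta=T_0^{1/2}\Pi_D\hat\beta$ in $\mathbb R^D$. In these coordinates the $T$-norm is equivalent to the Euclidean norm. Let $(\mu_j,u_j)$ be the eigenpairs of $\widetilde H=T_0^{1/2}\Pi_DH\Pi_DT_0^{1/2}$. Lemma 1, concavity of $\tau_j$ and (5) give
$$\mathbb E\tau_j(\widetilde H)\lesssim\frac{(j+1)^{1-\delta}}m,\qquad \mathbb E\mu_j\le\frac2j\,\mathbb E\tau_{\lfloor j/2\rfloor}(\widetilde H)\lesssim\frac{j^{-\delta}}m.$$

For $j\le k$, store the point nearest to $u_j$ in a fixed $\eta_j$-net of the unit sphere, where $\eta_j=(j/k)^{\delta/2}$. Such a net needs at most $(3/\eta_j)^D$ points. Since $\sum_{j\le k}\ln(k/j)\le k$, the total cost is $O(Dk)$ bits. Let $V$ be the span of the stored points, and let $Q$ be the projection on $V^\perp$. Then $Q$ depends only on $X$, and $\|Qu_j\|\le\eta_j$ for $j\le k$. By Lemma 1,
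$$\mathbb E\|Q(\hat\theta-\theta)\|^2\le\kappa\,\mathbb E\operatorname{Tr}(Q\widetilde H)\lesssim\sum_{j\le k}\eta_j^2\frac{j^{-\delta}}m+\frac{k^{1-\delta}}m\lesssim\varepsilon.\tag{11}$$

The ellipsoid $\{\sum_jj^{2s}\theta_j^2\le1\}$ has a $\sqrt\varepsilon$-net of log-cardinality $O(\varepsilon^{-1/(2s)})$ (Wainwright, 2019, Example 5.12). Project this net on $\mathbb R^D$, and store the net point $\theta^\circ$ minimizing $\|Q(\theta^\circ-\hat\theta)\|$. This costs $O(D)$ bits. Comparison with the net point nearest to $\theta$ gives
$$\|Q(\theta^\circ-\theta)\|\le2\|Q(\hat\theta-\theta)\|+\sqrt\varepsilon.$$
Apply Lemma 2 to $\mathcal A=T_0^{-1/2}(\theta^\circ+V)$. The risk is $\lesssim D^{-2s}+\varepsilon+k/n\lesssim\varepsilon$.

The checkpoint has at most $C_1D_\varepsilon k_\varepsilon$ bits for a constant $C_1$. Take $\varepsilon=\max\{\varepsilon_{\rm pool},\psi(B/C_1)\}$ if this is at most $\varepsilon_{\rm tr}$, and use the target data alone otherwise. By (10) and $\psi(B/C_1)\asymp\psi(B)$, this proves the upper bound for $\mathcal P$.

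On $\mathcal P_{\rm al}$, let $V$ be spanned by the first $\lceil K\rceil$ coordinates. This costs no bits, and the left side of (11) is $\lesssim\varepsilon_{\rm pool}$. The same argument gives risk $\lesssim\varepsilon$ with $O(D_\varepsilon)$ bits.

### C.2 Lower bounds

Let $\bar j$ be the largest power of two not exceeding $j$. Put $T=\operatorname{diag}(\bar j^{-b})$ and $S_0=\operatorname{diag}(\bar j^{-a})$. For a power of two $D\ge2$ and $1\le k\le D$, let $\mathcal H(D,k)$ be the block family with
$$J=\{D,\dots,2D-1\},\qquad t=D^{-b},\qquad \varepsilon_0=\tfrac12(2D)^{-2s},\qquad \ell_j=\begin{cases}k^{-\delta},&j\le k,\\ D^{-\delta},&j>k.\end{cases}$$
Outside $J$, take the covariances from $T$ and $S_0$, and set $\beta=0$.

We check that $\mathcal H(D,k)\subseteq\mathcal P$. The covariances commute because $T_J$ is a multiple of the identity. The matrix $S$ is obtained by lowering $k$ eigenvalues of $S_0$ on $J$. Its first $D-1$ eigenvalues are unchanged, and for $j\ge D$ we have $\mu_{2j}(S_0)\le\mu_j(S)\le\mu_j(S_0)$.

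The relative spectrum is obtained from $(\bar j^{-\delta})_j$ by raising $k$ entries to $k^{-\delta}$. For $j\le2k$, this gives $\rho_j\le\max\{\bar j^{-\delta},k^{-\delta}\}$. For $j>2k$, $\rho_j$ is at most the $(j-k)$-th original entry. Hence $j^{-\delta}\le\rho_j\le(j/4)^{-\delta}$. Finally, $\sum_jj^{2s-b}\beta_j^2\le(2D)^{2s}\varepsilon_0=1/2$.

For $k=D$ we have $S=S_0$, so $\mathcal H(D,D)\subseteq\mathcal P_{\rm al}$.

**Pooled rate.** Apply Proposition 1(a) to $\mathcal H(D,D)$ with $D\in[2K,4K)$. Since $D^{-\delta}/m\asymp1/n$, the risk is $\gtrsim\min\{K^{-2s},K/n\}=\varepsilon_{\rm pool}$. This bound holds for both classes and for every estimator.

**Vectors.** If $L\ge K$, then $L^{1-\delta}/m\le\varepsilon_{\rm pool}$ and there is nothing more to prove. Otherwise, apply Proposition 1(d) to $\mathcal H(D,2L)$ with $D\in[2D_0,4D_0)$. The risk is $\gtrsim\min\{\varepsilon_{\rm tr},L^{1-\delta}/m\}$. For $L=1$, the difference $S-S_0$ has rank at most two.

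**Bits.** Let $\varepsilon=\min\{\varepsilon_{\rm tr},\psi(B)\}$. We may assume $\varepsilon\ge\varepsilon_{\rm pool}$, and then $D_\varepsilon k_\varepsilon\ge B$ by (10). Choose $D\in[1000D_\varepsilon,2000D_\varepsilon)$. We have $\varepsilon_0\asymp\varepsilon$ and $D/n\ge\varepsilon_{\rm tr}\ge\varepsilon$, so $A_0\asymp\varepsilon$.

If $k_\varepsilon=1$, Proposition 1(b) on $\mathcal H(D,D)$ gives risk $\gtrsim\varepsilon$. Otherwise take $k=\lceil k_\varepsilon\rceil\le D$. Then $kD\ge1000B$ and $k^{1-\delta}/m\asymp\varepsilon$, so Proposition 1(c) on $\mathcal H(D,k)$ gives risk $\gtrsim\varepsilon$.

For $\mathcal P_{\rm al}$, take $\varepsilon=\min\{\varepsilon_{\rm tr},B^{-2s}\}$, choose $D$ in the same way, and apply Proposition 1(b) to $\mathcal H(D,D)$. ∎

## D PROOF OF THEOREM 5

The excess error of a classifier $f$ is
$$\mathcal E(f)=\mathbb E_x\big[\,|\tanh(x^\top\beta/2)|\,\mathbf 1\{f(x)\ne\operatorname{sign}(x^\top\beta)\}\big].$$
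Since $T\preceq\rho_1S$, we have $\|\beta\|_S\asymp\|\beta\|_T\asymp1$. Angles below refer to the $T$ inner product.

### D.1 Upper bounds

We run the pretrainers of Appendix C.1 on the binary labels. The underlying fact is that, for Gaussian covariates, least squares estimates a multiple of $\beta$ (Brillinger, 1982). We may assume $m\ge2$, since $m=1$ forces $n=1$.

*Step 1: reduction of the source sample to a linear model.* Put $z=X\beta$, and decompose $\mathbf y=\alpha z+r$ with $r\perp z$. Then $\|r\|^2\le m$. The terms $y_iz_i$ and $z_i^2$ have means of order one and bounded subexponential norms. By Bernstein's inequality, $\alpha=\mathbf y^\top z/\|z\|^2$ lies in a fixed interval $[c_2,C_2]\subset(0,\infty)$ outside an event of probability $O(e^{-cm})$. Since $m\ge n^{\gamma_c}$, this event contributes $O(1/n)$ to the risk.

Given $(z,\mathbf y)$, the rows of $X-z(S\beta)^\top/\|\beta\|_S^2$ are i.i.d. centered Gaussian vectors. So $G^\top X$ has the same conditional law as $X$ for every orthogonal $m\times m$ matrix $G$ fixing $z$. Draw $G$ from Haar measure on this subgroup. Replacing $\mathbf y$ by
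$$G\mathbf y=X(\alpha\beta)+Gr$$
then preserves the joint law of $(X^\top X,X^\top\mathbf y,\alpha)$. The laws of our checkpoints depend on the source sample only through $X^\top X$ and $X^\top\mathbf y$.

Given $(X,\alpha)$, the noise $Gr$ is centered, with covariance at most $\frac m{m-1}I\preceq2I$. For $\alpha\le C_2$, the proof of Lemma 1 therefore gives $\mathbb E[ee^\top\mid X,\alpha]\preceq CH$ for $e=\hat\beta-\alpha\beta$ and a constant $C$.

This is the only property of the source labels used in (8) and (11). After enlarging the ellipsoid by the factor $C_2$, the affine spaces $\mathcal A$ of Appendix C.1 thus approximate $\alpha\beta$ with the same error bounds. Since $\alpha\ge c_2$, the linear span $\mathcal V$ of $\mathcal A$ approximates $\beta$ with those bounds. Its dimension $q$ exceeds that of $\mathcal A$ by at most one.

*Step 2: fine-tuning.* Let $\hat b$ be the least-squares fit of the target labels over $\mathcal V$. Gaussianity gives $\mathbb E[yx]=\alpha_{\rm tr}T\beta$ with $\alpha_{\rm tr}\asymp1$. The population fit $b^*$ is therefore the $T$-projection of $\alpha_{\rm tr}\beta$ on $\mathcal V$, and $\|b^*\|_T\le1$. In the notation of Lemma 2, $\mathbb E[\|z\|^2r^2]\le8q$. The proof of that lemma shows that, outside an event of probability $O(q/n)$, the error $\|\hat b-\alpha_{\rm tr}\beta\|_T^2$ has expectation
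$$\lesssim\inf_{v\in\mathcal V}\|v-\beta\|_T^2+q/n.$$
Output $f(x)=\operatorname{sign}(x^\top\hat b)$. Using $|\tanh u|\le|u|$ and a two-dimensional Gaussian integral,
$$\mathcal E(f)\lesssim1-\cos\angle(\hat b,\beta)\lesssim\|\hat b-\alpha_{\rm tr}\beta\|_T^2.$$
The additional terms of order $1/n$ are absorbed by $\varepsilon_{\rm pool}$.

### D.2 Lower bounds

Set $\beta_1=1/2$ in the families $\mathcal H(D,k)$. They then belong to the classes of Section 5.4, and Proposition 1 applies to them with logistic labels. It remains to convert a classifier into an estimator.

Let $d(f,\beta)=\mathbb P_x(f(x)\ne\operatorname{sign}(x^\top\beta))$. The variable $x^\top\beta$ has a bounded density, so
$$\mathcal E(f)\ge\tanh(u/2)\,\big(d(f,\beta)-Cu\big)\qquad\text{for all }u>0.$$
Taking $u=d(f,\beta)/(2C)$ gives $\mathcal E(f)\gtrsim d(f,\beta)^2$.

Let $\tilde\beta$ minimize $d(f,\cdot)$ over the compact set of signals in the family. Two halfspaces disagree with probability equal to their angle divided by $\pi$. The triangle inequality thus gives $\angle(\tilde\beta,\beta)\le2\pi\,d(f,\beta)$. Both vectors have first coordinate $1/2$ and $T$-norm at most $1$, so $\|\tilde\beta-\beta\|_T\lesssim\angle(\tilde\beta,\beta)$. Therefore
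$$\mathcal E(f)\gtrsim\|\tilde\beta-\beta\|_T^2,$$
and every lower bound of Appendix C.2 carries over. ∎
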